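# A Short Convergence Proof for Over-the-Air Federated Learning over Cell-Free Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cell-free massive MIMO lets the clients of a federated learning system upload their updates simultaneously, without knowing their channels. Sifaou and Li stated a convergence bound for such a scheme under correlated fading and imperfect channel estimates. We give a short, self-contained analysis in two steps. One Gaussian identity yields the exact aggregation error, and the usual one-step inequality for stochastic gradient descent handles local training, with no estimate of client drift. The original statement needs repair: its hypotheses are contradictory as written, and under their natural reading one coefficient is too small in general. We prove the bound for every network with this coefficient corrected. We also prove it with all the original constants under an explicit condition, which holds in the large-network regime for which the scheme was designed. A counterexample shows that the condition cannot be dropped.

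**Index Terms.** Federated learning, over-the-air computation, cell-free massive MIMO, local SGD.

## I. Introduction

In federated learning (FL), clients train a common model while keeping their data [1]. In each round they take several steps of stochastic gradient descent (SGD), and a server averages the results. Since only the average is needed, the clients can transmit together and let the channel add their signals. This is over-the-air FL (OTA-FL).

Sifaou and Li [2] designed an OTA-FL receiver for the scalable cell-free architecture of [3], in which each client is served by a cluster of access points (APs). Their main result, [2, Theorem 1], bounds the distance from the trained model to the optimum. This paper simplifies its proof.

The existing argument has two long parts. The first splits the receiver output into four terms and computes their second moments in four lemmas, treating real and imaginary parts separately. Similar decompositions are used for a single base station in [4], [5], and in recent cell-free work [6]. The second part is a lemma on local training, quoted from [4], [7]. It belongs to the line of analysis that follows the averaged model and pays for the drift of the local models, as in [8].

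We avoid both the decomposition and the drift estimate. The receiver output is a single Gaussian quadratic form, so its variance is a single trace. For local training, we measure the distance from each local model to the global optimum and apply Jensen's inequality at the end of the round.

The ingredients are known. The Gaussian identity is a case of Reed's moment theorem [9], and the one-step SGD inequality is classical [10]. Passing from local to global progress by convexity is familiar for identically distributed data [11], [12]. The closest precedent we know for heterogeneous data is due to Qin, Etesami and Uribe [13], who relate local and global progress directly when all clients share a minimizer. Here the minimizers may differ, at a cost measured by the heterogeneity gap of [8]. To recover the constants of [2], we also use the observation that a gradient bound limits the distance to the optimum [14].

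This paper makes three contributions:

- We compute the aggregation error exactly and deduce a convergence bound in a few lines (Lemma 1 and Theorem 1). The bound needs no smoothness and allows larger step sizes than [2].
- We derive the bound of [2] for every network with one coefficient corrected, and with its original constants for all sufficiently large scalable networks (Corollary 1).
- We show that the original constants fail for some networks (Proposition 1). For one local step and step sizes at most the inverse smoothness constant, we determine exactly which networks these are.

We write $[n]=\{1,\dots,n\}$, and use $\|\cdot\|$ for the Euclidean norm, $\operatorname{tr}$ for the trace and $(\cdot)^H$ for the conjugate transpose. A prime on a function denotes its gradient. The centered circularly symmetric Gaussian law with covariance $\mathbf R$ is $\mathcal{CN}(\mathbf 0,\mathbf R)$. Numbered items of [2] refer to its arXiv version.

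Section II fixes the model, and Section III analyzes the receiver. Section IV states the convergence results, Section V gives examples, and Section VI concludes. The appendices contain the remaining proofs.

## II. System Model

### A. Federated learning

Client $n\in[N]$ has a differentiable loss $F_n:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\frac1N\sum_nF_n$. Unequal weights are discussed in Remark 2. The initial model $\boldsymbol\theta(0)$ and the step sizes $\eta_t>0$ are deterministic.

In round $t$, each client starts from $\boldsymbol\theta^n_0(t)=\boldsymbol\theta(t)$ and computes

$$
\boldsymbol\theta^n_{i+1}(t)=\boldsymbol\theta^n_i(t)-\eta_t\,\mathbf g^n_i(t),\qquad i=0,\dots,\tau-1. \tag{1}
$$

The clients draw fresh mini-batches independently. Thus, given the past, the stochastic gradients $\mathbf g^n_i(t)$, $n\in[N]$, are independent with means $F_n'(\boldsymbol\theta^n_i(t))$. The local updates and their average are

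$$
\Delta\boldsymbol\theta^n(t)=\boldsymbol\theta^n_\tau(t)-\boldsymbol\theta(t),\qquad \Delta\boldsymbol\theta(t)=\frac1N\sum_{n=1}^N\Delta\boldsymbol\theta^n(t).
$$

We write $\mathbb E_t$ for expectation conditional on the history up to and including the local steps of round $t$.

### B. Cell-free massive MIMO

There are $L$ APs with $M$ antennas each. On one resource element, the channel of client $n$, its estimation error and the receiver noise are the vectors

$$
\mathbf h_n\sim\mathcal{CN}(\mathbf 0,\mathbf R_n),\qquad \tilde{\mathbf h}_n\sim\mathcal{CN}(\mathbf 0,\mathbf C_n),\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\sigma_z^2\mathbf I)
$$

in $\mathbb C^{LM}$, where $\mathbf R_n=\operatorname{diag}(\mathbf R_{n,1},\dots,\mathbf R_{n,L})$. As in the analysis of [2], these $2N+1$ vectors and the history are mutually independent. Different resource elements of the same round may be dependent.

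The diagonal projection $\mathbf D_n$ selects the antennas of the APs serving client $n$. We set $c_n=\operatorname{tr}(\mathbf D_n\mathbf R_n)$ and assume $c_n>0$.

## III. OTA-FL over Cell-Free Massive MIMO

We first recall the scheme of [2], taking $d$ even as is done there. Client $n$ pairs the entries of $\Delta\boldsymbol\theta^n(t)$ into $d/2$ complex symbols. It sends one symbol per resource element, scaled by a deterministic factor $\alpha_t>0$. If the symbols on a given element are $x_1,\dots,x_N$, the server outputs $\mathbf v^H\mathbf u$, where

$$
\mathbf u=\sum_{n=1}^Nx_n\mathbf h_n+\frac{\mathbf z}{\alpha_t},\qquad \mathbf v=\frac1N\sum_{n=1}^N\frac{\mathbf D_n(\mathbf h_n+\tilde{\mathbf h}_n)}{c_n} \tag{2}
$$

are the rescaled received signal and the combiner. The real and imaginary parts of the outputs form $\Delta\hat{\boldsymbol\theta}(t)$, and $\boldsymbol\theta(t+1)=\boldsymbol\theta(t)+\Delta\hat{\boldsymbol\theta}(t)$.

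The channel parameters used in [2] are

$$
\gamma=\max_{n,n'}\frac{\operatorname{tr}(\mathbf R_n\mathbf D_n\mathbf R_{n'}\mathbf D_n)}{c_n^2},\qquad
\tilde\gamma=\max_{n,n'}\frac{\operatorname{tr}(\mathbf C_n\mathbf D_n\mathbf R_{n'}\mathbf D_n)}{c_n^2},
$$

$$
\kappa=\frac1N\sum_{n=1}^N\frac1{c_n},\qquad \tilde\kappa=\frac1N\sum_{n=1}^N\frac{\operatorname{tr}(\mathbf C_n\mathbf D_n)}{c_n^2}.
$$

We work with the covariance of the combiner,

$$
\mathbf V=\mathbb E\,\mathbf v\mathbf v^H=\frac1{N^2}\sum_{n=1}^N\frac{\mathbf D_n(\mathbf R_n+\mathbf C_n)\mathbf D_n}{c_n^2}, \tag{3}
$$

and define

$$
\rho_n=\operatorname{tr}(\mathbf V\mathbf R_n)\ge0,\qquad \rho=\sum_{n=1}^N\rho_n,\qquad
\omega_t=\frac{d\sigma_z^2}{2\alpha_t^2}\operatorname{tr}\mathbf V=\frac{d(\kappa+\tilde\kappa)\sigma_z^2}{2N\alpha_t^2}. \tag{4}
$$

By (3), $\rho$ is an average of $N^2$ numbers, each at most $\gamma+\tilde\gamma$. Hence $\rho\le\gamma+\tilde\gamma$.

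**Lemma 1.** *The receiver is unbiased, that is, $\mathbb E_t\,\Delta\hat{\boldsymbol\theta}(t)=\Delta\boldsymbol\theta(t)$, and*

$$
\mathbb E_t\|\Delta\hat{\boldsymbol\theta}(t)-\Delta\boldsymbol\theta(t)\|^2=\sum_{n=1}^N\rho_n\|\Delta\boldsymbol\theta^n(t)\|^2+\omega_t. \tag{5}
$$

*Proof.* Fix a resource element and condition on the history. Independence and $\mathbb E\,\mathbf h_n^H\mathbf D_n\mathbf h_n=c_n$ give $\mathbb E_t\,\mathbf v^H\mathbf u=\frac1N\sum_nx_n$.

By (2), we can write $\mathbf v=\mathbf P\mathbf w$ and $\mathbf u=\mathbf Q\mathbf w$, with fixed matrices $\mathbf P,\mathbf Q$ and one vector $\mathbf w\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. The entries of $\mathbf w$ have independent uniform phases and $\mathbb E|w_j|^4=2$, so

$$
\mathbb E[\bar w_jw_kw_l\bar w_m]=\mathbb 1\{j=k,\ l=m\}+\mathbb 1\{j=l,\ k=m\}.
$$

Hence $\mathbf w^H\mathbf X\mathbf w$ has variance $\operatorname{tr}(\mathbf X\mathbf X^H)$ for every square matrix $\mathbf X$. Take $\mathbf X=\mathbf P^H\mathbf Q$. Since $\mathbf P\mathbf P^H$ and $\mathbf Q\mathbf Q^H$ are the covariances of $\mathbf v$ and $\mathbf u$, the variance of $\mathbf v^H\mathbf u$ is

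$$
\operatorname{tr}(\mathbf P\mathbf P^H\mathbf Q\mathbf Q^H)=\operatorname{tr}\Big(\mathbf V\Big(\sum_{n=1}^N|x_n|^2\mathbf R_n+\frac{\sigma_z^2}{\alpha_t^2}\mathbf I\Big)\Big).
$$

Summing over the $d/2$ resource elements gives (5). ∎

**Remark 1.** The inequality $\rho\le\operatorname{tr}\mathbf V\cdot\lambda_{\max}(\sum_n\mathbf R_n)$ and the block structure of $\mathbf R_n$ give

$$
\rho\le(\kappa+\tilde\kappa)\max_{\ell\in[L]}\frac1N\sum_{n=1}^N\operatorname{tr}\mathbf R_{n,\ell}. \tag{6}
$$

In the setting of [2, Eq. (7)], $N\to\infty$ with $M$ fixed. Each AP has a bounded number of nearby clients, for which $\operatorname{tr}\mathbf R_{n,\ell}=O(1)$, and $\operatorname{tr}\mathbf R_{n,\ell}=o(1)$ for all other clients. We take these estimates to be uniform and $\kappa+\tilde\kappa$ to be bounded, making explicit the normalization behind [2, Section III]. We call this the *scalable regime*. In this regime, (6) shows that $\rho\to0$.

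## IV. Convergence Analysis

### A. Preliminaries

Fix a number of rounds $T$.

**Assumption 1.** There are constants $\mu,\mathcal L,G>0$ such that the following hold for every $n\in[N]$.

(i) For all $\mathbf x,\mathbf y$: $\ F_n(\mathbf x)\ge F_n(\mathbf y)+\langle F_n'(\mathbf y),\mathbf x-\mathbf y\rangle+\frac\mu2\|\mathbf x-\mathbf y\|^2$.

(ii) For all $\mathbf x,\mathbf y$: $\ F_n(\mathbf x)\le F_n(\mathbf y)+\langle F_n'(\mathbf y),\mathbf x-\mathbf y\rangle+\frac{\mathcal L}2\|\mathbf x-\mathbf y\|^2$.

(iii) For all $i<\tau$ and $t<T$: $\ \mathbb E\|\mathbf g^n_i(t)\|^2\le G^2$.

In [2], the gradient bound is required at every point of $\mathbb R^d$. No loss meets this requirement together with (i), because strongly convex functions have unbounded gradients [15]. Read literally, [2, Theorem 1] is therefore vacuous. Condition (iii) concerns only the iterates, so it is weaker, and it can be satisfied (see Appendix C).

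Let $\boldsymbol\theta^*$ minimize $F$, and put

$$
F^*=F(\boldsymbol\theta^*),\qquad \Gamma=F^*-\frac1N\sum_{n=1}^N\min F_n\ge0,\qquad e_t=\mathbb E\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|^2.
$$

All bounds below have the form

$$
e_T\le\Big(\prod_{t=0}^{T-1}A(t)\Big)e_0+\sum_{t=0}^{T-1}B(t)\prod_{i=t+1}^{T-1}A(i). \tag{7}
$$

This follows by induction whenever $A(t)\ge0$ and $e_{t+1}\le A(t)e_t+B(t)$ for $t<T$. The statement of [2, Theorem 1] omits the expectation on the left, but its proof includes it. It is needed because the noise is unbounded.

### B. Convergence results

The main result is proved in Appendix A.

**Theorem 1.** *Suppose that (i) and (iii) of Assumption 1 hold and that $0<\eta_t\le1/\mu$. Then $e_{t+1}\le\bar A(t)e_t+\bar B(t)$ for $t<T$, where*

$$
\bar A(t)=(1-\mu\eta_t)^\tau,\qquad \bar B(t)=2\eta_t(\tau-1)\Gamma+(\tau+\rho\tau^2)\eta_t^2G^2+\omega_t. \tag{8}
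$$

*In particular, (7) holds with $\bar A$ and $\bar B$.*

To compare with [2], define for a real number $b$

$$
A(t)=1-\mu\eta_t\big(\tau-\eta_t(\tau-1)\big), \tag{9}
$$

$$
\begin{aligned}
B_b(t)={}&2\eta_t(\tau-1)\Gamma+\big(1+\mu(1-\eta_t)\big)\eta_t^2G^2\,\frac{\tau(\tau-1)(2\tau-1)}6\\
&+(\tau^2+\tau-1)\eta_t^2G^2+b\,\eta_t^2\tau^2G^2+\omega_t.
\end{aligned} \tag{10}
$$

The bound stated in [2, Theorem 1] is (7) with $A$ and $B_\beta$, where

$$
\beta=\frac2N+\frac{\gamma+\tilde\gamma}{2N}-\frac{\gamma}{2N^2}>0.
$$

**Corollary 1.** *Suppose that Assumption 1 holds and that $0<\eta_t\le\min\{1,\frac1{\mu\tau}\}$. Set*

$$
\delta_t=\begin{cases}\tau/3,&\tau\ge2,\\[2pt] \min\big\{1-\frac1N,\ \frac1{\eta_t\mathcal L}\big\},&\tau=1.\end{cases}
$$

*Then (7) holds with $A$ and $B_b$ whenever $\rho\le b+\delta_t$ for all $t<T$. In particular:*

- *For every network, it holds with $b=\rho$, and hence with $b=\gamma+\tilde\gamma$.*
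- *It holds with the original coefficient $b=\beta$ if $\rho\le\beta+\delta_t$ for all $t<T$. In the scalable regime with $\mathcal L$ fixed, this is true for all sufficiently large $N$, uniformly in $\tau$, $T$ and the step sizes.*

The proof is in Appendix B. Smoothness gives $\mathbb EF(\boldsymbol\theta(T))-F^*\le\frac{\mathcal L}2e_T$, so each of these bounds also controls the optimality gap, as in [2, Corollary 1].

The coefficient $\gamma+\tilde\gamma$ is the one that the calculations of [2] support. Apart from the noise term, the four lemmas of its Appendix B add up to $\frac{\gamma+\tilde\gamma}N\sum_n\mathbb E\|\Delta\boldsymbol\theta^n(t)\|^2$, which is at most $(\gamma+\tilde\gamma)\eta_t^2\tau^2G^2$. The final step there drops a factor $N$, and $\beta$ itself is not derived. Section V shows that no argument can give $\beta$ for all networks.

**Remark 2.** The objective in [2] is written as $\sum_np_nF_n$, with $p_n$ proportional to the size of the $n$-th dataset, while the receiver averages with weights $1/N$. The bound can fail when these weights differ.

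To see this, take $T=\tau=1$, $F_n(\mathbf x)=\frac12\|\mathbf x-\mathbf a_n\|^2$, exact gradients, and $\boldsymbol\theta(0)=\frac1N\sum_n\mathbf a_n\ne\sum_np_n\mathbf a_n$. Then $\Delta\boldsymbol\theta(0)=\mathbf 0$, so Lemma 1 gives $e_1\ge e_0+\omega_0$. For small $\eta_0$, this contradicts $e_1\le(1-\eta_0)e_0+O(\eta_0^2)+\omega_0$.

For unequal weights, one should replace $1/N$ by $p_n$ in the combiner (2). Lemma 1 and Theorem 1 then hold with the same proofs, using weighted averages and defining $\rho_n$ and $\omega_t$ from the new covariance $\mathbf V$.

## V. Examples

### A. Comparison with cellular massive MIMO

Take $L=1$, $\mathbf D_n=\mathbf I$, $\mathbf R_n=\sigma_h^2\mathbf I$ and $\mathbf C_n=(\tilde\sigma_h^2/N)\mathbf I$. Then

$$
\rho=\frac1M\Big(1+\frac{\tilde\sigma_h^2}{N\sigma_h^2}\Big),\qquad \omega_t=\frac{\rho\,d\,\sigma_z^2}{2\alpha_t^2N\sigma_h^2}.
$$

Corollary 1 with $b=\rho$ gives exactly the bound of [4, Theorem 1], for Gaussian estimation errors and datasets of equal size.

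### B. Networks for which the original coefficient fails

**Proposition 1.** *Fix $\tau$ and a network with $\rho+\frac1N>\tau^2+\beta\tau$. There are a learning problem, a constant power scaling and a constant step size $\eta\le\min\{1,\frac1{\mu\tau},\frac1{\mathcal L}\}$ with the following properties. Assumption 1 holds in all rounds with a single constant $G$, and (7) with $A$ and $B_\beta$ is false at $T=1$.*

The proof is in Appendix C. Such networks exist already with one single-antenna AP serving all clients:

- If $\mathbf R_n=\mathbf C_n=1$, then $\rho=2$ and $\beta=\frac3N-\frac1{2N^2}$. The proposition applies with $\tau=1$ for every $N\ge2$.
- Let $\mathbf C_n=0$, and give half of the clients gain $\mathbf R_n=1$ and the other half gain $\mathbf R_n=4\tau^2$. Then $\rho=(1+4\tau^2)^2/(16\tau^2)>\tau^2$, while $\beta\to0$ as $N\to\infty$. Thus the original bound can fail for every $\tau$, even with perfect channel estimates.

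For $\tau=1$ and $\eta_t\le1/\mathcal L$, we have $\delta_t=1-\frac1N$, so Corollary 1 and Proposition 1 match. In this case the original bound holds for all learning problems and power scalings if and only if $\rho\le\beta+1-\frac1N$.

## VI. Conclusion

Convergence of OTA-FL over cell-free massive MIMO follows from the variance of one Gaussian quadratic form and one scalar recursion. The channel enters only through $\rho$ and $\omega_t$. The argument gives the bound of [2] for every network after one coefficient is corrected, and with its original constants for large scalable networks. We have not determined the exact range of validity of the original coefficient when $\tau\ge2$ or $\eta_t>1/\mathcal L$.

## Appendix A: Proof of Theorem 1

Fix $t<T$, write $\eta=\eta_t$, and omit $t$ from the local quantities. Error-free aggregation would produce

$$
\boldsymbol\nu=\boldsymbol\theta(t)+\Delta\boldsymbol\theta(t)=\frac1N\sum_{n=1}^N\boldsymbol\theta^n_\tau.
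$$

By Lemma 1, $\boldsymbol\theta(t+1)-\boldsymbol\nu$ has conditional mean zero, and

$$
e_{t+1}=\mathbb E\|\boldsymbol\nu-\boldsymbol\theta^*\|^2+\sum_{n=1}^N\rho_n\,\mathbb E\|\Delta\boldsymbol\theta^n\|^2+\omega_t. \tag{11}
$$

Since $\Delta\boldsymbol\theta^n=-\eta\sum_{i<\tau}\mathbf g^n_i$, condition (iii) and the Cauchy–Schwarz inequality give $\mathbb E\|\Delta\boldsymbol\theta^n\|^2\le\eta^2\tau^2G^2$. The middle term of (11) is therefore at most $\rho\eta^2\tau^2G^2$. By induction on $t$, all second moments involved are finite.

For the first term, let $r_i=\frac1N\sum_n\mathbb E\|\boldsymbol\theta^n_i-\boldsymbol\theta^*\|^2$, so that $r_0=e_t$. Expand the square in (1) and use unbiasedness and (iii). Then apply (i) with $\mathbf x=\boldsymbol\theta^*$ and $\mathbf y=\boldsymbol\theta_i^n$:

$$
\begin{aligned}
r_{i+1}&\le r_i-\frac{2\eta}N\sum_{n=1}^N\mathbb E\langle F_n'(\boldsymbol\theta^n_i),\boldsymbol\theta^n_i-\boldsymbol\theta^*\rangle+\eta^2G^2\\
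&\le(1-\mu\eta)r_i+2\eta\Big[F^*-\frac1N\sum_{n=1}^N\mathbb EF_n(\boldsymbol\theta^n_i)\Big]+\eta^2G^2.
\end{aligned}
$$

The bracket is always at most $\Gamma$. For $i=0$, it equals $F^*-\mathbb EF(\boldsymbol\theta(t))\le0$, because all clients start at the same point. Since $0\le1-\mu\eta\le1$, Jensen's inequality and iteration give

$$
\mathbb E\|\boldsymbol\nu-\boldsymbol\theta^*\|^2\le r_\tau\le(1-\mu\eta)^\tau e_t+2\eta(\tau-1)\Gamma+\tau\eta^2G^2.
$$

Substituting both bounds into (11) proves the theorem. ∎

## Appendix B: Proof of Corollary 1

We keep the notation of Appendix A. Since $A(t)\ge1-\mu\eta\tau\ge0$, it suffices to prove $e_{t+1}\le A(t)e_t+B_b(t)$.

Let $\psi=\mathbb E\|F'(\boldsymbol\theta(t))\|^2$. Strong convexity gives $\|F'(\mathbf y)\|\ge\mu\|\mathbf y-\boldsymbol\theta^*\|$. Together with Jensen's inequality and (iii), this yields

$$
\mu^2e_t\le\psi\le\frac1N\sum_{n=1}^N\mathbb E\|F_n'(\boldsymbol\theta(t))\|^2\le G^2. \tag{12}
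$$

*Case $\tau\ge2$.* Taylor's theorem gives $(1-x)^\tau\le1-\tau x+\binom\tau2x^2$ on $[0,1]$. Hence, by (12),

$$
\bar A(t)e_t\le A(t)e_t+\tbinom\tau2\eta^2G^2.
$$

As $\mu(1-\eta)\ge0$, Theorem 1 reduces the claim to

$$
(\rho-b)\tau^2\le\frac{\tau(\tau-1)(2\tau-1)}6+(\tau^2+\tau-1)-\tau-\binom\tau2=\frac{\tau^3+2\tau-3}3.
$$

This holds because $\rho-b\le\tau/3$ and $2\tau\ge3$.

*Case $\tau=1$.* Here $\bar A=A$ and $\bar B=B_\rho$, so Theorem 1 already covers $b\ge\rho$. To gain the margin $\delta_t$, write $\boldsymbol\nu=\boldsymbol\theta(t)-\eta\bar{\mathbf g}$ with $\bar{\mathbf g}=\frac1N\sum_n\mathbf g_0^n$. Conditional independence and (12) give

$$
\mathbb E\|\bar{\mathbf g}\|^2=\psi+\frac1{N^2}\sum_{n=1}^N\Big(\mathbb E\|\mathbf g_0^n\|^2-\mathbb E\|F_n'(\boldsymbol\theta(t))\|^2\Big)\le\psi+\frac{G^2-\psi}N.
$$

Averaging (ii) over $n$ and taking $\mathbf x=\mathbf y-F'(\mathbf y)/\mathcal L$ gives $F(\mathbf y)-F^*\ge\|F'(\mathbf y)\|^2/(2\mathcal L)$. Expanding the square and using (i), we obtain

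$$
\begin{aligned}
\mathbb E\|\boldsymbol\nu-\boldsymbol\theta^*\|^2&\le(1-\mu\eta)e_t-2\eta\big(\mathbb EF(\boldsymbol\theta(t))-F^*\big)+\eta^2\,\mathbb E\|\bar{\mathbf g}\|^2\\
&\le(1-\mu\eta)e_t+\eta^2\Big[\frac{G^2}N+\Big(1-\frac1N-\frac1{\eta\mathcal L}\Big)\psi\Big]\\
&\le(1-\mu\eta)e_t+(1-\delta_t)\eta^2G^2.
\end{aligned}
$$

In the last step, the coefficient of $\psi$ is at most the nonnegative number $1-\frac1N-\delta_t$, and $0\le\psi\le G^2$. Now (11) gives

$$
e_{t+1}\le A(t)e_t+(1+\rho-\delta_t)\eta^2G^2+\omega_t\le A(t)e_t+B_b(t).
$$

The first item of the corollary follows from $\delta_t\ge0$ and $\rho\le\gamma+\tilde\gamma$. For the second, $\beta>0$ and $\delta_t\ge\min\{\frac12,\frac1{\mathcal L}\}$ when $N\ge2$, while $\rho\to0$ in the scalable regime by Remark 1. ∎

## Appendix C: Proof of Proposition 1

Give every client the dataset $\{\mathbf a,-\mathbf a\}$ with $\|\mathbf a\|=1$, the sample loss $\frac12\|\mathbf x-\boldsymbol\xi\|^2$, and mini-batches of size one. Then $F_n(\mathbf x)=\frac12(\|\mathbf x\|^2+1)$, so $\mu=\mathcal L=1$, $\boldsymbol\theta^*=\mathbf 0$ and $\Gamma=0$.

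Take $\boldsymbol\theta(0)=\mathbf 0$, $\eta_t=\eta$ and $\alpha_t=1/\eta$. We let $\eta\to0$ with the network and $\tau$ fixed. Then $\omega_t=\omega=O(\eta^2)$.

By (1),

$$
\boldsymbol\theta_i^n(t)=(1-\eta)^i\boldsymbol\theta(t)+\boldsymbol\zeta_i^n,
$$

where the vectors $\boldsymbol\zeta_i^n$ are centered, independent across clients and independent of $\boldsymbol\theta(t)$. Their second moments are $\eta^2\sum_{j<i}(1-\eta)^{2j}$. The largest of these, at $i=\tau$, is $\phi=\tau\eta^2+O(\eta^3)$. With $q=(1-\eta)^\tau$, identity (11) becomes

$$
e_{t+1}=\big(q^2+\rho(1-q)^2\big)e_t+\Big(\rho+\frac1N\Big)\phi+\omega.
$$

The coefficient of $e_t$ is $1-2\tau\eta+O(\eta^2)$ and $e_0=0$, so $\sup_te_t=O(\eta)$. It follows that

$$
\mathbb E\|\mathbf g_i^n(t)\|^2=1+\mathbb E\|\boldsymbol\theta_i^n(t)\|^2\le1+e_t+\phi\le G^2
$$

in all rounds, for a constant $G^2=1+O(\eta)$. Thus Assumption 1 holds.

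At $T=1$, the bound in question reads $e_1\le B_\beta(0)$. However,

$$
e_1-\omega=\Big(\rho+\frac1N\Big)\tau\eta^2+O(\eta^3),\qquad
B_\beta(0)-\omega=\Big(\frac{2\tau^3+4\tau-3}3+\beta\tau^2\Big)\eta^2+O(\eta^3).
$$

Since $4\tau-3\le\tau^3$ for every positive integer $\tau$, the second leading coefficient is at most $\tau^3+\beta\tau^2$. By hypothesis, the first is strictly larger. Hence $e_1>B_\beta(0)$ for all sufficiently small $\eta$. ∎
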